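# PARALLEL CONSTRAINT DISTRIBUTION WITH THE BEST DETERMINISTIC WORST-CASE RATE FOR STRONGLY CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel constraint distribution method of Ferris and Mangasarian, each processor keeps one block of constraints and represents the others by augmented Lagrangian terms. A new rule for updating these subproblems is given. For a feasible convex program with strongly convex objective, the iterates of every processor converge to the solution with no constraint qualification. If Lagrange multipliers exist, an averaged iterate has error at most $R/(N+1)$ after $N$ iterations from zero, where the explicit radius $R$ is bounded independently of the number of blocks. When the dimension is unrestricted and equality constraints are admitted, the precise form of this bound is optimal, constant included, among deterministic methods that learn the objective only through the subproblems. For solvable convex quadratic programs, the iterates approach the solution set without positive definiteness or linear independence, and restarting gives an accelerated linear rate for the dual error.

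**Key words.** Parallel Optimization, Augmented Lagrangians, Quadratic Programs, Convex Programs, Lower Complexity Bounds

**Abbreviated title.** Worst-Case Rate of Constraint Distribution

## 1. Introduction.

This paper treats the convex program

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&g_l(x)\le 0,\quad l=1,\dots,k,\end{array}\tag{1.1}$$

in which $k\ge2$, and $f$ and the components of $g_l:\mathbb R^n\to\mathbb R^{m_l}$ are finite convex functions. Throughout, (1.1) has a solution $x^*$ with value $f^*$, and $Q$ is a known symmetric positive semidefinite matrix such that $f_0(x):=f(x)-\frac12x^TQx$ is convex. In the parallel constraint distribution (PCD) method of Ferris and Mangasarian [5], processor $l$ solves

$$\begin{array}{ll}\text{minimize}&f(x)+\dfrac1{2\gamma}\displaystyle\sum_{j\ne l}\big\|(\gamma g_j(x)+p_{jl})_+\big\|^2+r_l^Tx\\ \text{subject to}&g_l(x)\le0,\end{array}\tag{1.2}$$

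where $\gamma>0$, and the vectors $p_{jl}$ and $r_l$ are then updated. Their main theorem [5, Theorem 2.4] proves convergence of one such update for quadratic programs. It requires a positive definite Hessian, linearly independent rows in each block, and a small data-dependent step size. It gives no rate, and the question of the best update is left open.

Ferris [4] later obtained linear convergence for strongly convex quadratic programs by aggregating the multipliers. Bertsekas and Tseng [2] related such subproblems to partial proximal steps on the dual and derived convergent parallel methods for general convex programs. These two papers are the closest earlier work. Accelerated rates are known for methods that treat all constraints alike. For multiplier methods [7, 8] the bounds depend on the size of the multipliers, and for dual methods that project onto each block [1] they depend on the size of normal vectors. To our knowledge, neither an accelerated rate nor a lower bound was known for (1.2).

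We keep the subproblems (1.2), solved exactly, and change the update. The starting point is that the $k$ subproblems together form one exact augmented Lagrangian minimization for a replicated problem. In Section 2 this yields convergence without a constraint qualification when $Q$ is positive definite. When multipliers exist, it also yields an error bound governed by the best mixture of multipliers and normal vectors (Theorem 2.5). Section 3 covers all solvable convex quadratic programs, with none of the three requirements above, and gives an accelerated linear rate for the dual error that does not depend on $k$ (Theorems 3.1 and 3.2). Section 4 shows that, over strongly convex programs of unrestricted dimension with equality constraints admitted, no deterministic update improves the error bound by any constant factor (Theorem 4.1). Section 5 returns to the two-block iteration of [5, Theorem 3.2] and removes its hypothesis on successive multipliers, as conjectured there.

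Several tools are borrowed. The correction of $r_l$ has the form used in progressive hedging [17] and alternating minimization [18]. The extrapolation and its energy estimate come from Güler's second proximal method [7] and the optimized gradient method [12]. Primal averaging is standard in fast dual methods [13]. The argument for convergence of the whole dual sequence is due to Jang and Ryu [11]. The lower bound adapts the resisting oracle of [14], and is modelled on the exact bounds for function values in [3, 10].

The notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $Q^\dagger$ for the pseudoinverse. A bar denotes the mean of $k$ vectors. Affine components of $g=(g_1,\dots,g_k)$ may be designated as equalities, whose multipliers are free in sign. The cone of multipliers is $U=U_1\times\dots\times U_k$, and $(\cdot)_+$ is the projection onto $U$ or $U_l$. The feasible set of block $l$ is $C_l$. The dual function is $d(u)=\inf_x\{f(x)+u^Tg(x)\}$. A Karush–Kuhn–Tucker (KKT) multiplier is a vector $u\in U$ with $d(u)=f^*$. Finally, $\theta_0=0$ and $\theta_i=\frac12\big(1+\sqrt{1+4\theta_{i-1}^2}\big)$, so that for $i,N\ge1$

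$$\theta_i^2-\theta_i=\theta_{i-1}^2,\qquad \sum_{i=1}^N\theta_i=\theta_N^2,\qquad 2\theta_N\ge N+1.\tag{1.3}$$

## 2. Accelerated constraint distribution for convex programs.

Give each processor its own copy of the variable, and write $X=(x_1,\dots,x_k)\in C:=C_1\times\dots\times C_k$ and $X^*=(x^*,\dots,x^*)$. Collect the parameters of (1.2) in $w=(r_l,p_{jl})_{j\ne l}$. We restrict them to the space

$$W=\Big\{w\ \Big|\ r_l\in\operatorname{range}Q,\ \sum_lr_l=0\Big\},\qquad |w|^2=\frac1k\sum_l\Big(r_l^TQ^\dagger r_l+\frac1\gamma\sum_{j\ne l}\|p_{jl}\|^2\Big),$$

with the corresponding inner product $\langle\cdot,\cdot\rangle$. Let $W_+$ be the cone on which every $p_{jl}\in U_j$. The projection $\Pi$ onto $W_+$ applies $(\cdot)_+$ to each $p_{jl}$. Define

$$F(X)=\tfrac12\|\bar x\|_Q^2+\frac1k\sum_lf_0(x_l),\qquad G(X)=\big(Q(x_l-\bar x),\ \gamma g_j(x_l)\big)_{j\ne l}\in W,$$

$$L(X,w)=F(X)+\langle w,G(X)\rangle=F(X)+\frac1k\sum_l\Big(r_l^Tx_l+\sum_{j\ne l}p_{jl}^Tg_j(x_l)\Big),$$

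$$D(w)=\inf_{X\in C}L(X,w),\qquad W^*=\{w\in W_+\mid D(w)=f^*\}.$$

The term $\frac12\|\bar x\|_Q^2$ couples the processors, but augmentation cancels this coupling. Indeed, $\|\bar x\|_Q^2+\frac1k\sum_l\|x_l-\bar x\|_Q^2=\frac1k\sum_l\|x_l\|_Q^2$. Hence, if $\Phi_l$ is the objective of (1.2),

$$F(X)+\tfrac12\big|\Pi(w+G(X))\big|^2=\frac1k\sum_l\Big(\Phi_l(x_l)+\tfrac12r_l^TQ^\dagger r_l\Big).\tag{2.1}$$

Solving the subproblems independently therefore minimizes the left side over $C$. This is an exact proximal step for $D$, and it can be accelerated.

**2.1. Accelerated PCD algorithm.**

1. Start with any $w^1\in W$, and set $z^1=w^1$.
2. Given $w^i=(r_l^i,p_{jl}^i)$ and $z^i$, compute:

   (a) any solution $x_l^i$ of (1.2) with parameters $w^i$, for $l=1,\dots,k$ in parallel;

   (b) $v^i=(q_l^i,t_{jl}^i)=\Pi(w^i+G(X^i))$, that is,
   $$q_l^i=r_l^i+Q(x_l^i-\bar x^i),\qquad t_{jl}^i=(\gamma g_j(x_l^i)+p_{jl}^i)_+;$$

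   (c) $z^{i+1}=z^i+2\theta_i(v^i-w^i)$ and $w^{i+1}=v^i+(z^{i+1}-v^i)/\theta_{i+1}$.
3. After any number $N$ of iterations, report
$$\tilde x^N=\theta_N^{-2}\sum_{i=1}^N\theta_i\bar x^i,\qquad \hat x^N=\tfrac12(\tilde x^N+\bar x^N).$$

To state the rate, call $(u,y)\in U\times(\mathbb R^n)^k$ a *split multiplier* if:

- $u^Tg(x^*)=0$;
- for each $l$, $y_l^T(x-x^*)\le0$ on $C_l$ and $y_l-\bar y\in\operatorname{range}Q$;
- $x^*$ minimizes $f(x)+u^Tg(x)+\sum_ly_l^Tx$ over $\mathbb R^n$.

Let $w(u,y)$ have components $r_l=k(\bar y-y_l)$ and $p_{jl}=u_j$. The *radius* of $(u,y)$ is $R(u,y)=|w(u,y)|$, so that

$$R(u,y)^2=\frac{k-1}{k\gamma}\|u\|^2+k\sum_l(y_l-\bar y)^TQ^\dagger(y_l-\bar y).\tag{2.2}$$

**2.2. Remark: Size of the radius.** A KKT multiplier $u^*$ gives the split multiplier $(u^*,0)$. Its radius is at most $\|u^*\|/\sqrt\gamma$, however the constraints are distributed. A split multiplier with $u=0$ involves only the sets $C_l$, and its radius is unaffected by $\gamma$ or by the scaling of the constraints. These are the two kinds of constant that appear in the earlier accelerated methods.

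A mixture can be arbitrarily smaller than both. Take $k=2$, $Q=I$, $x=(\xi_1,\dots,\xi_4)$ and

$$f(x)=\tfrac12\|x-(1,1,1,0)\|^2,\quad g_1(x)=(\epsilon\xi_1,\ \xi_3+\xi_4/\epsilon),\quad g_2(x)=(\epsilon\xi_2,\ \xi_3-\xi_4/\epsilon).$$

Then $x^*=0$, and the unique KKT multiplier is $(1/\epsilon,1/2)$ in each block. With $y=0$ we have $R^2\ge1/(\gamma\epsilon^2)$, and with $u=0$ we have $R^2=2+\epsilon^{-2}$. Assigning the first row of each block to $y$ and the second to $u$ gives $R^2=2+1/(4\gamma)$. The algorithm does not need to know which splitting is best.

**LEMMA 2.3.** *For $w\in W_+$ we have $D(w)\le L(X^*,w)\le f^*$. If $X'$ minimizes $L(\cdot,w)$ over $C$, then*

$$L(X,w)\ge D(w)+\tfrac12\|\bar x-\bar x'\|_Q^2\qquad(X\in C).\tag{2.3}$$

*Moreover,*

$$L(X,w(u,0))\ge f(\bar x)+u^Tg(\bar x)\ge d(u)\qquad(X\in C,\ u\in U),\tag{2.4}$$

*and $w(u,y)\in W^*$ for every split multiplier $(u,y)$.*

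*Proof.* The first claim follows from the feasibility of $x^*$. Since $L(X,w)-\frac12\|\bar x\|_Q^2$ is convex in $X$, for $0<\tau<1$ we have

$$D(w)\le L(X'+\tau(X-X'),w)\le(1-\tau)D(w)+\tau L(X,w)-\tfrac12\tau(1-\tau)\|\bar x-\bar x'\|_Q^2 .$$

Subtracting $D(w)$, dividing by $\tau$ and letting $\tau\to0$ gives (2.3).

To obtain (2.4), add the nonpositive terms $u_l^Tg_l(x_l)/k$ to $L(X,w(u,0))$ and apply Jensen's inequality. For a split multiplier, the terms in $r_l$ contribute

$$\sum_l(\bar y-y_l)^Tx_l\ge k\bar y^T(\bar x-x^*).$$

Thus $L(X,w(u,y))\ge f(\bar x)+u^Tg(\bar x)+k\bar y^T(\bar x-x^*)\ge f^*$. ∎

**LEMMA 2.4.** *The point $X^i$ minimizes $L(\cdot,v^i)$ over $C$. For every $w\in W_+$,*

$$2\theta_iL(X^i,w)+2\theta_{i-1}^2D(v^{i-1})-2\theta_i^2D(v^i)\le\tfrac12|z^i-w|^2-\tfrac12|z^{i+1}-w|^2,\tag{2.5}$$

*where terms in $v^0$ are omitted. Consequently,*

$$2\sum_{i=1}^N\theta_iL(X^i,w)-2\theta_N^2D(v^N)+\tfrac12|z^{N+1}-w|^2\le\tfrac12|w^1-w|^2.\tag{2.6}$$

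*Proof.* The function $P(w)=\frac12|\Pi w|^2$ has gradient $\Pi w$, and it is nondecreasing in each coordinate that belongs to an inequality. Those coordinates of $G$ are convex and the others are affine. Write $G^i=G(X^i)$. By (2.1), comparison of $X^i$ with $X^i+\tau(X-X^i)$, for $X\in C$ and $0<\tau<1$, gives

$$0\le\tau\big(F(X)-F(X^i)\big)+P\big(w^i+G^i+\tau(G(X)-G^i)\big)-P(w^i+G^i).$$

Dividing by $\tau$ and letting $\tau\to0$ yields $L(X^i,v^i)\le L(X,v^i)$.

Since $v^i$ is a projection, $\langle w^i+G^i-v^i,w-v^i\rangle\le0$ for $w\in W_+$. Therefore

$$L(X^i,w)=D(v^i)+\langle G^i,w-v^i\rangle\le D(v^i)+\langle v^i-w^i,w-v^i\rangle .$$

Take this inequality at $w$ with weight $2\theta_i$, and at $v^{i-1}$ with weight $2\theta_{i-1}^2=2\theta_i(\theta_i-1)$. Since $D(v^{i-1})\le L(X^i,v^{i-1})$, the left side of (2.5) is at most

$$\big\langle z^{i+1}-z^i,\ w+(\theta_i-1)v^{i-1}-\theta_iv^i\big\rangle .$$

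The algorithm gives $\theta_iw^i=(\theta_i-1)v^{i-1}+z^i$, and hence

$$\theta_iv^i-(\theta_i-1)v^{i-1}=\tfrac12(z^i+z^{i+1}).\tag{2.7}$$

Substitution proves (2.5), and summation proves (2.6). ∎

**THEOREM 2.5 (CONVERGENCE AND RATE FOR CONVEX PROGRAMS).** *Suppose that the subproblems of Algorithm 2.1 have solutions, as they do when $Q$ is positive definite.*

*(a) If $Q$ is positive definite, then $x_l^i\to x^*$ for every $l$.*

*(b) If $W^*\ne\emptyset$, then $\{w^i\}$ and $\{v^i\}$ converge to the same point of $W^*$, and for every $l$*

$$Qx_l^i\to Qx^*,\qquad g(x_l^i)_+\to0,\qquad\limsup_if(x_l^i)\le f^*.$$

*Furthermore, $\|\hat x^N-x^*\|_Q\le|w^1-w^*|/(2\theta_N)$ for all $N\ge1$ and $w^*\in W^*$. In particular, if $w^1=0$, then every split multiplier satisfies*

$$\|\hat x^N-x^*\|_Q\le\frac{R(u,y)}{2\theta_N}\le\frac{R(u,y)}{N+1}.\tag{2.8}$$

*(c) If $w^1=0$ and $u^*$ is a KKT multiplier, then*

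$$\|g(\tilde x^N)_+\|\le\frac{\|u^*\|}{\gamma\theta_N^2},\qquad 0\le f^*-f(\tilde x^N)\le\frac{\|u^*\|^2}{\gamma\theta_N^2}.$$

*Proof.* Applying (2.3) with $w=v^i$ and $X=X^*$ gives

$$\tfrac12\|\bar x^i-x^*\|_Q^2\le f^*-D(v^i).\tag{2.9}$$

In both (a) and (b) we have $\sup_{W_+}D=f^*$. This is immediate in (b). In (a) the solution is unique, so there is no duality gap, that is, $\sup_Ud=f^*$ [15, Theorem 30.4(i)], and (2.4) applies.

Given $\epsilon>0$, choose $w\in W_+$ with $D(w)\ge f^*-\epsilon$. By (2.6),

$$2\theta_N^2\big(f^*-D(v^N)\big)+\tfrac12|z^{N+1}-w|^2\le\tfrac12|w^1-w|^2+2\theta_N^2\epsilon .$$

Divide by $\theta_N^2$, let $N\to\infty$, and then let $\epsilon\to0$. We obtain $D(v^N)\to f^*$ and $z^{N+1}/\theta_N\to0$. Hence

$$v^i-w^i=\frac{z^{i+1}-z^i}{2\theta_i}\to0,$$

and in particular $Q(x_l^i-\bar x^i)\to0$. With (2.9) this gives $Qx_l^i\to Qx^*$, which proves (a).

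Now let $w^*\in W^*$. By Lemma 2.3, $X^*$ minimizes $L(\cdot,w^*)$, so

$$L(X^i,w^*)\ge f^*+\tfrac12\|\bar x^i-x^*\|_Q^2 .$$

Inserting this and (2.9) in (2.6) gives

$$\sum_{i=1}^N\theta_i\|\bar x^i-x^*\|_Q^2+\theta_N^2\|\bar x^N-x^*\|_Q^2\le\tfrac12|w^1-w^*|^2 .$$

The weights on the left sum to $2\theta_N^2$, and the corresponding mean is $\hat x^N$. Jensen's inequality proves the error bound, and (2.8) follows from Lemma 2.3.

For convergence of the parameters we argue as in [11]. By (2.5), the nonnegative sequence

$$E_i(w^*)=2\theta_i^2\big(f^*-D(v^i)\big)+\tfrac12|z^{i+1}-w^*|^2$$

is nonincreasing, so $\{z^i\}$ is bounded. Multiplying (2.7) by $\theta_i$ and summing gives

$$v^N=\theta_N^{-2}\sum_{i=1}^N\theta_i\,\frac{z^i+z^{i+1}}2.\tag{2.10}$$

Thus $\{v^i\}$ is bounded. Its cluster points lie in $W^*$, because $D$ is upper semicontinuous. If $w'$ and $w''$ are two of them, convergence of $E_i(w')-E_i(w'')$ shows that $\langle z^i,w'-w''\rangle$ converges. By (2.10), so does $\langle v^i,w'-w''\rangle$, which forces $w'=w''$. Hence $\{v^i\}$ converges, and $\{w^i\}$ has the same limit.

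For $j\ne l$ we have $\gamma\|g_j(x_l^i)_+\|\le\|t_{jl}^i-p_{jl}^i\|\to0$, while $g_l(x_l^i)_+=0$. Comparing $x_l^i$ with $x^*$ in (1.2) gives

$$f(x_l^i)-f^*\le(r_l^i)^T(x^*-x_l^i)+\frac1{2\gamma}\sum_{j\ne l}\big(\|p_{jl}^i\|^2-\|t_{jl}^i\|^2\big).$$

The sum tends to zero. So does the first term, since $r_l^i$ is bounded and lies in the range of $Q$. This proves (b).

For (c), inequalities (2.6) and (2.4), together with Jensen's inequality, give

$$f(\tilde x^N)+u^Tg(\tilde x^N)-f^*\le\frac{\|u\|^2}{4\gamma\theta_N^2}\qquad(u\in U).$$

Taking $u=2\gamma\theta_N^2g(\tilde x^N)_+$, and then using $d(u^*)=f^*$, we find

$$\gamma\theta_N^2\|g(\tilde x^N)_+\|^2\le f^*-f(\tilde x^N)\le\|u^*\|\,\|g(\tilde x^N)_+\| .$$

Both estimates follow. ∎

## 3. Accelerated constraint distribution for quadratic programs.

We specialize to a solvable problem

$$\begin{array}{ll}\text{minimize}&c^Tx+\frac12x^TQx\\ \text{subject to}&A_lx\le a_l,\quad l=1,\dots,k,\end{array}\tag{3.1}$$

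where $Q$ is symmetric positive semidefinite and the $A_l$ are arbitrary. Linear programs are included. Write $Ax\le a$ for the whole system, and $U^*$ for the set of KKT multipliers, which is nonempty.

Every subproblem with $w\in W$ is solvable. To see this, take $u^*\in U^*$. The $j$th penalty term in (1.2) is at least $(u_j^*)^Tg_j(x)$ minus a constant, and

$$f(x)+(u^*)^Tg(x)=f^*+\tfrac12\|x-x^*\|_Q^2 .$$

On $C_l$ the objective is therefore at least $\frac12\|x-x^*\|_Q^2+r_l^Tx$ minus a constant. This is bounded below because $r_l\in\operatorname{range}Q$. With slack variables the subproblem is a quadratic program, so its infimum is attained [6].

Let $t_{ll}^i$ be a multiplier for the explicit constraints of subproblem $l$. Then

$$c+Qx_l^i+r_l^i+\sum_{j=1}^kA_j^Tt_{jl}^i=0,\qquad t_{ll}^i\ge0,\qquad (t_{ll}^i)^Tg_l(x_l^i)=0.\tag{3.2}$$

Set $u_j^i=\frac1k\sum_{l=1}^kt_{jl}^i$. Averaging (3.2) gives

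$$c+Q\bar x^i+A^Tu^i=0,\qquad q_l^i=\sum_{j=1}^kA_j^T(u_j^i-t_{jl}^i).\tag{3.3}$$

Thus $q_l^i$ is a version of the substitution term [5, (2.15)] that uses averaged multipliers. Inserting (3.3) and the complementarity condition into $L(X^i,v^i)$ yields

$$D(v^i)=f(\bar x^i)+(u^i)^T(A\bar x^i-a)=d(u^i).\tag{3.4}$$

We shall use Hoffman's bound [9]: the distance from a point to the solution set of a consistent linear system is at most a constant times the residual, and the constant does not depend on the right-hand side.

**THEOREM 3.1 (CONVERGENCE FOR QUADRATIC PROGRAMS).** *Let (3.1) be solvable. For every $\gamma>0$ and $w^1\in W$, Algorithm 2.1 is well defined, $W^*\ne\emptyset$, and Theorem 2.5 applies. The distance from each $x_l^i$ to the solution set tends to zero. If $t_{ll}^i$ is chosen of least norm whenever it is not unique, then every sequence $\{t_{jl}^i\}$ converges, and $\{u^i\}$ converges to a KKT multiplier.*

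*Proof.* Solvability of the subproblems was shown above, and $W^*\neq\emptyset$ by Lemma 2.3. Every solution of the system

$$Ax\le a,\qquad Qx=Qx^*,\qquad c^Tx\le c^Tx^*$$

solves (3.1). By Theorem 2.5(b) the residual of $x_l^i$ in this system tends to zero, so Hoffman's bound proves the distance claim. Also $f(x_l^i)\to f^*$, because $f(x)\ge f^*-\|u^*\|\|g(x)_+\|$.

By (3.2), $x_l^i$ minimizes $f(x)+(r_l^i)^Tx+\sum_j(t_{jl}^i)^Tg_j(x)$ over $\mathbb R^n$. Hence

$$f(x_l^i)-f^*+(r_l^i)^T(x_l^i-x^*)+\sum_{j\ne l}(t_{jl}^i)^Tg_j(x_l^i)\le\sum_{j=1}^k(t_{jl}^i)^Tg_j(x^*).$$

The left side tends to zero, since $\gamma(t_{jl}^i)^Tg_j(x_l^i)=(t_{jl}^i)^T(t_{jl}^i-p_{jl}^i)$ for $j\ne l$. Each term on the right is nonpositive, so each tends to zero.

The $t_{jl}^i$ with $j\ne l$ converge by Theorem 2.5(b). Therefore $A_l^Tt_{ll}^i$ converges by (3.2), and so does

$$a_l^Tt_{ll}^i=(x^*)^TA_l^Tt_{ll}^i-(t_{ll}^i)^Tg_l(x^*).$$

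The multipliers of subproblem $l$ form the set

$$S^i=\{s\ge0\mid A_l^Ts=A_l^Tt_{ll}^i,\ a_l^Ts=a_l^Tt_{ll}^i\}.$$

By Hoffman's bound at $s=0$, the least-norm points of these sets are bounded. Their cluster points lie in the set $S$ defined by the limiting right-hand sides. By the same bound, every point of $S$ is a limit of points of $S^i$. Each cluster point is thus the least-norm point of $S$, and $\{t_{ll}^i\}$ converges.

Finally, the limit $u\ge0$ of $\{u^i\}$ satisfies $c+Qx^*+A^Tu=0$ and $u^Tg(x^*)=0$, so $u\in U^*$. ∎

For a linear rate we restart the algorithm. Fix $N\ge1$ and $u_{[0]}\ge0$ with $d(u_{[0]})>-\infty$. Any nonnegative vector qualifies if $Q$ is positive definite, and by (3.4) any $u^i$ qualifies in general. In cycle $\nu=1,2,\dots$, perform $N$ iterations from $w^1=w(u_{[\nu-1]},0)$, with any choice of the $t_{ll}^i$, and set

$$u_{[\nu]}=u^N,\qquad x_{[\nu]}=\bar x^N .$$

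The dual error is $\Delta_\nu=f^*-d(u_{[\nu]})$.

**THEOREM 3.2 (ACCELERATED LINEAR RATE).** *There is a $\sigma>0$, depending only on $Q,c,A,a$ and $u_{[0]}$, such that*

$$f^*-d(u)\ge\tfrac\sigma2\operatorname{dist}(u,U^*)^2\quad\text{whenever } u\ge0\text{ and } f^*-d(u)\le\Delta_0.\tag{3.5}$$

*For any such $\sigma$, any partition of the constraints, and all $\nu\ge1$,*

$$\max\Big\{\tfrac12\|x_{[\nu]}-x^*\|_Q^2,\ \tfrac\sigma2\operatorname{dist}(u_{[\nu]},U^*)^2\Big\}\le\Delta_\nu\le\Big(1+\frac{\gamma\sigma(N+1)^2}8\Big)^{-\nu}\Delta_0 .$$

*Proof.* Let $u\ge0$ and $\Delta=f^*-d(u)\le\Delta_0$. Since $d(u)$ is finite, some $x$ satisfies $c+Qx+A^Tu=0$, and then

$$\Delta=\tfrac12\|x-x^*\|_Q^2+u^T(a-Ax^*).$$

Apply Hoffman's bound to

$$U^*=\{u\ge0\mid c+Qx^*+A^Tu=0,\ u^T(a-Ax^*)=0\}.$$

For a constant $\kappa$ this gives

$$\operatorname{dist}(u,U^*)\le\kappa\big(\sqrt{2\|Q\|\Delta}+\Delta\big)\le\kappa\big(\sqrt{2\|Q\|}+\sqrt{\Delta_0}\big)\sqrt\Delta,$$

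which proves (3.5).

Consider a cycle starting from $u=u_{[\nu-1]}$, with $\Delta_{\nu-1}\le\Delta_0$. By (2.6), (2.4) and (3.4),

$$\Delta_\nu\le f^*-d(u')+\frac{\|u'-u\|^2}{4\gamma\theta_N^2}\qquad(u'\ge0).$$

Let $u^*$ be the point of $U^*$ nearest to $u$. Put $\omega=\gamma\sigma\theta_N^2$, $\tau=\omega/(1+\omega)$ and $u'=u+\tau(u^*-u)$. Concavity of $d$ and (3.5) give

$$\Delta_\nu\le\Big(1-\tau+\frac{\tau^2}{2\omega}\Big)\Delta_{\nu-1}=\frac{2+3\omega}{2(1+\omega)^2}\,\Delta_{\nu-1}\le\frac{\Delta_{\nu-1}}{1+\omega/2}.$$

Induction and (1.3) prove the bound on $\Delta_\nu$. The other inequality follows from (2.9), (3.4) and (3.5). ∎

**3.3. Remark.** For $N=1$ a cycle is a multiplier-averaging step of the kind studied in [2, 4]. In that case the theorem bounds the number of iterations needed to reach $\Delta_\nu\le\epsilon$ by $O\big((1+(\gamma\sigma)^{-1})\log(\Delta_0/\epsilon)\big)$. With $N=\lceil\sqrt{8/(\gamma\sigma)}\,\rceil$, each cycle at least halves the dual error, and the count becomes $O\big((1+(\gamma\sigma)^{-1/2})\log(\Delta_0/\epsilon)\big)$. This choice of $N$ requires an estimate of $\sigma$, but convergence is linear for every $N$.

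## 4. A matching lower bound.

By a *deterministic PCD method* we mean a rule that knows $k$, $\gamma$, $Q$ and all the constraints. In each iteration it chooses arbitrary vectors $p_{jl}$ and $r_l$ on the basis of earlier answers. It receives the solution, the multiplier and the optimal value of each subproblem (1.2), and it has no other access to $f$. After $N$ iterations it outputs any point of $\mathbb R^n$. Algorithm 2.1 is such a method.

**THEOREM 4.1 (OPTIMALITY OF THE RATE).** *Let $k\ge2$, $N\ge1$, $\gamma>0$, $R>0$, $0<\epsilon<1$ and $Q=I$. Put $M=(k+1)N+1$ and $n=(k+2)M$. There are $k$ blocks of linear equality constraints on $\mathbb R^n$, each with linearly independent rows, with the following property. For every deterministic PCD method there is a differentiable $f$, with $f-\frac12\|\cdot\|^2$ convex, such that (1.1) has a split multiplier of radius at most $R$ and the output after $N$ iterations satisfies*

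$$\|x^{\rm out}-x^*\|\ge(1-\epsilon)\frac R{2\theta_N}.$$

*This remains true if the split multiplier is required to have $y=0$, and also if it is required to have $u=0$.*

*Proof.* We construct an objective with $N+1$ hidden directions. Each iteration reveals at most one of them, and the solution lies along the last.

*Construction.* Write $x=(\xi,\eta,\zeta_1,\dots,\zeta_k)$, with all parts in $\mathbb R^M$. Block $l$ is

$$g_l(x)=\beta\big(\eta-\delta(\zeta_l-\bar\zeta)\big)=0 .$$

Set

$$\rho_u=\frac{\gamma\beta^2k^2}{k-1},\qquad\rho_y=\frac k{(k-1)\delta^2},\qquad\rho=1+\rho_u+\rho_y .$$

Let $\rho_*=\rho_u$ in the case $y=0$, and $\rho_*=\rho_y$ in the case $u=0$. Choose $\beta,\delta>0$ so that $\sqrt{\rho_*/\rho}>1-\epsilon$. Define

$$\alpha_{N+1}=\sqrt{\frac{\rho_*}\rho}\,\frac R{2\theta_N},\qquad b_{N+1}=\alpha_{N+1}^2,$$

and for $j=N,\dots,1$ define

$$b_j=\frac{2\theta_j}{2\theta_j-1}\,b_{j+1},\qquad\alpha_j=\sqrt{(b_j-b_{j+1})/\rho}.$$

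By (1.3), $b_j^2/(b_j-b_{j+1})=2\theta_jb_j=4\theta_j^2b_{j+1}-4\theta_{j-1}^2b_j$. Summing gives

$$\sum_{j=1}^N\frac{b_j^2}{\alpha_j^2}=4\rho\theta_N^2b_{N+1}=\rho_*R^2.\tag{4.1}$$

Let $e_1,\dots,e_N\in\mathbb R^M$ be orthonormal and let $e_{N+1}\in\mathbb R^M$ be a unit vector, all to be chosen later. Let $\Lambda$ be the unit simplex in $\mathbb R^{N+1}$. For $\mu>0$ put $f(x)=\frac12\|x\|^2+h(\xi,\eta)$, where

$$h(\xi,\eta)=\min_{\lambda\in\Lambda}\Big\{-b^T\lambda+\frac1{2\mu}\|\xi-\lambda_{N+1}\alpha_{N+1}e_{N+1}\|^2+\frac1{2\mu}\Big\|\eta-\sum_{j\le N}\lambda_j\alpha_je_j\Big\|^2\Big\}.$$

The function $h$ is the Moreau envelope of a polyhedral convex function, so it is convex and differentiable.

*The solution.* The constraints say that $\eta=0$ and that all the $\zeta_l$ are equal. Minimizing over $\xi$ and $\zeta$ gives

$$x^*=(\xi^*,0,0),\qquad \xi^*=\frac{\lambda_{N+1}\alpha_{N+1}}{1+\mu}\,e_{N+1},$$

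where $\lambda$ minimizes over $\Lambda$ the function

$$\psi(\lambda)=-b^T\lambda+\frac{\alpha_{N+1}^2\lambda_{N+1}^2}{2(1+\mu)}+\frac1{2\mu}\sum_{j\le N}\alpha_j^2\lambda_j^2 .$$

This function does not depend on the $e_j$. It is negative at the last vertex of $\Lambda$, so its minimizer satisfies $\sum_{j\le N}\alpha_j^2\lambda_j^2\le2\mu b_1$. Hence $\lambda_{N+1}\to1$ as $\mu\to0$. Fix $\mu$ so small that

$$\|\xi^*\|\ge(1-\epsilon)R/(2\theta_N).\tag{4.2}$$

*The radius.* We have $\nabla f(x^*)=(0,-\pi,0)$, where $\pi=\mu^{-1}\sum_{j\le N}\lambda_j\alpha_je_j$. If $j\le N$ and $\lambda_j>0$, optimality gives $\partial_j\psi\le\partial_{N+1}\psi\le0$, so $\lambda_j\alpha_j/\mu\le b_j/\alpha_j$. By (4.1), $\|\pi\|^2\le\rho_*R^2$.

The vectors $u_l=\pi/(k\beta)$ form a KKT multiplier, and (2.2) gives $R(u,0)^2=\|\pi\|^2/\rho_u$. The normal vectors $y_l=(\nabla g_l)^Tu_l$ form a split multiplier $(0,y)$. They satisfy $\|y_l-\bar y\|^2=\delta^2(k-1)\|\pi\|^2/k^3$, so $R(0,y)^2=\|\pi\|^2/\rho_y$. In either case the required radius is at most $R$.

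*The subproblems.* Because the constraints are linear equalities, $p_{jl}$ and $r_l$ contribute only affine terms to (1.2). First ignore these terms, and minimize subproblem $l$ over $\zeta$ for fixed $\eta$. Convexity and symmetry give

$$\zeta_l=\eta/\delta,\qquad \zeta_j=-\eta/(\delta(k-1))\quad(j\ne l).$$

The term $\frac12\|\zeta\|^2$ then equals $\frac12\rho_y\|\eta\|^2$, and the penalty terms sum to $\frac12\rho_u\|\eta\|^2$. Restoring the affine terms does not alter this quadratic part. Up to a constant, the subproblem thus reduces to minimizing

$$h(\xi,\eta)+\tfrac12\|\xi-\xi_0\|^2+\tfrac\rho2\|\eta-\eta_0\|^2 .$$

The centers $\xi_0$ and $\eta_0$, the constant, and the affine map that recovers $\zeta$ from $\eta$ are all independent of $h$. Eliminating $\xi$ and $\eta$ leaves

$$\min_{\lambda\in\Lambda}\ -b^T\lambda+\frac{\|\lambda_{N+1}\alpha_{N+1}e_{N+1}-\xi_0\|^2}{2(1+\mu)}+\frac{\rho\,\big\|\sum_{j\le N}\lambda_j\alpha_je_j-\eta_0\big\|^2}{2(1+\mu\rho)}.\tag{4.3}$$

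Suppose that, for some $i\le N$,

$$\eta_0\perp e_i,\dots,e_N\qquad\text{and}\qquad\xi_0\perp e_{N+1}.\tag{4.4}$$

On $\Lambda$, the $i$th partial derivative of the objective in (4.3) is then less than $-b_i+\rho\alpha_i^2=-b_{i+1}$. For $j>i$, the $j$th partial derivative is at least $-b_j\ge-b_{i+1}$. A minimizer therefore has $\lambda_j=0$ for all $j>i$.

Consequently, among the hidden directions, the solution and value of the subproblem depend only on $e_1,\dots,e_i$. The same is true of its multiplier, which is determined by stationarity in $\zeta_l$, a condition that does not involve $h$.

*The hidden directions.* After the method chooses its parameters in iteration $i$, take $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all $ki$ centers $\eta_0$ produced so far. Answer by solving (4.3) with $\lambda_j=0$ for $j>i$. At the end, take $e_{N+1}$ orthogonal to all $kN$ centers $\xi_0$ and to the $\xi$-part of $x^{\rm out}$.

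Each choice imposes fewer than $M$ orthogonality conditions, so it is possible. Condition (4.4) holds in every iteration, so all the answers are correct for the final $f$. The $\xi$-part of the output is orthogonal to $\xi^*$, whence $\|x^{\rm out}-x^*\|\ge\|\xi^*\|$. Now (4.2) completes the proof. ∎

**4.2. Remark.** Consider the programs of any dimension that have $f-\frac12\|\cdot\|^2$ convex and a split multiplier of radius at most $R$. By (2.8) and Theorem 4.1, the least worst-case error of a deterministic PCD method on this class is exactly $R/(2\theta_N)$. Algorithm 2.1 attains it for all $N$ at once, without knowing $R$. The hard objectives are piecewise quadratic. We make no optimality claim for randomized methods, for the smaller class (3.1), or for the rate in Theorem 3.2.

## 5. The original iteration for two blocks.

The iteration of [5, Theorem 3.2] has $k=2$ and uses $r_l=0$ and $p_{jl}=s_j^i$ in (1.2). The solution and a KKT multiplier of subproblem $l$ become $(x_l^{i+1},s_l^{i+1})$. That theorem assumes $s^{i+1}-s^i\to0$, and proves convergence of the primal iterates along subsequences on which $s^i$ converges. The assumption can be dropped and the conclusion strengthened. We use the interpretation of such subproblems as block maximizations, which goes back to [2].

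**THEOREM 5.1 (CONVERGENCE OF THE TWO-BLOCK ITERATION).** *Let $k=2$, let $Q$ be positive definite, and suppose that the subproblems have KKT multipliers. If $\{s^i\}$ has an accumulation point, then the whole sequences $\{x_1^i\}$ and $\{x_2^i\}$ converge to $x^*$.*

*Proof.* Let $x(s)$ be the minimizer, and $\varphi(s)$ the minimum value, of

$$L_\gamma(x,s)=f(x)+\frac1{2\gamma}\big(\|(\gamma g(x)+s)_+\|^2-\|s\|^2\big).$$

By [16], $\varphi(s)=\max_{u\in U}\{d(u)-\|u-s\|^2/(2\gamma)\}$. This function is concave, with $1/\gamma$-Lipschitz gradient

$$\nabla\varphi(s)=\big((\gamma g(x(s))+s)_+-s\big)/\gamma .$$

Also $\sup\varphi=\sup_U d=f^*$.

Put $\pi_1^i=(s_1^{i+1},s_2^i)$ and $\pi_2^i=(s_1^i,s_2^{i+1})$. For $s_l\in U_l$,

$$\frac1{2\gamma}\big(\|(\gamma g_l(x)+s_l)_+\|^2-\|s_l\|^2\big)\ge s_l^Tg_l(x),$$

with equality at $(x_l^{i+1},s_l^{i+1})$. The KKT conditions of subproblem $l$ therefore give $x_l^{i+1}=x(\pi_l^i)$ and $\nabla_l\varphi(\pi_l^i)=0$. Thus $\pi_l^i$ maximizes $\varphi$ over block $l$.

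For $j\ne l$, the points $\pi_j^{i+1}$ and $\pi_l^i$ agree in block $l$. Comparing the block maximizer $\pi_j^{i+1}$ with the gradient step $\pi_l^i+\gamma\nabla\varphi(\pi_l^i)$ gives

$$\varphi(\pi_j^{i+1})\ge\varphi(\pi_l^i)+\tfrac\gamma2\|\nabla\varphi(\pi_l^i)\|^2 .$$

Hence $\varphi(\pi_1^i)+\varphi(\pi_2^i)$ is nondecreasing and at most $2f^*$, and both gradients tend to zero. For every $u$, concavity gives

$$\varphi(u)\le\varphi(\pi_l^i)+\nabla_j\varphi(\pi_l^i)^T(u_j-s_j^i)\qquad(j\ne l).$$

The last term tends to zero along a bounded subsequence of $\{s^i\}$. The monotone sum therefore tends to $2f^*$, and so $\varphi(\pi_l^i)\to f^*$ for $l=1,2$. Finally, strong convexity gives

$$\tfrac12\|x(s)-x^*\|_Q^2\le L_\gamma(x^*,s)-\varphi(s)\le f^*-\varphi(s),$$

and we take $s=\pi_l^i$. ∎

**5.2. Remark.** The dropped assumption can fail. Take $n=1$, $f(x)=\frac12(x-1)^2$, $g_1(x)=g_2(x)=x$ and $s^0=0$. The multipliers alternate between $(0,0)$ and $(1,1)$, while $x_l^i=0=x^*$. With three copies of this constraint the multipliers again alternate, and $x_l^i$ alternates between $0$ and $-1/(1+2\gamma)$. Theorem 5.1 therefore does not extend to three blocks, whereas Theorem 2.5 holds for every $k\ge2$.

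## REFERENCES

[1] A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42:1–6, 2014.

[2] D.P. Bertsekas and P. Tseng. Partial proximal minimization algorithms for convex programming. *SIAM Journal on Optimization*, 4:551–572, 1994.

[3] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39:1–16, 2017.

[4] M.C. Ferris. Parallel constraint distribution in convex quadratic programming. *Mathematics of Operations Research*, 19:645–658, 1994.

[5] M.C. Ferris and O.L. Mangasarian. Parallel constraint distribution. Technical Report 971, Computer Sciences Department, University of Wisconsin, Madison, 1990.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[7] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2:649–664, 1992.

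[8] X. He. Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints. arXiv:2611.20134, 2026.

[9] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[10] U. Jang, S. Das Gupta, and E.K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

[11] U. Jang and E.K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.

[12] D. Kim and J.A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159:81–107, 2016.

[13] I. Necoara and A. Patrascu. Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462, 2014.

[14] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

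[15] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, 1970.

[16] R.T. Rockafellar. A dual approach to solving nonlinear programming problems by unconstrained optimization. *Mathematical Programming*, 5:354–373, 1973.

[17] R.T. Rockafellar and R.J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16:119–147, 1991.

[18] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM Journal on Control and Optimization*, 29:119–138, 1991.
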